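\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\diag}{\operatorname{diag}}

\title{Stability of the PWLR graph representation: \\ A short proof by counting Betti numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Park, Choi, Joe, Choi, and Woo for their Persistent Weisfeiler-Lehman Random walk (PWLR) graph representation. The proof counts Betti numbers, applies the spectral theorem once, and reads the stationary distribution off the diagonal of the transition matrix. It needs neither perturbation theory nor a smallness hypothesis, and its constant is explicit. The theorem is false as literally printed, already on three nodes. Our inequality therefore has one additional term, which vanishes for one-hot labels with $\ell_1$ heights. We deduce the printed inequality in every case in which it is true. We also recover its refined form, with the printed coefficient, under corrected hypotheses.
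\end{abstract}

\section{Introduction}

A vector representation of graphs is more trustworthy when a small change to a graph moves its vector only a little. The PWLR scheme of Park et al.\ \cite{PC22} averages node labels over neighborhoods, transports them by a random walk, and records the persistent homology of the resulting edge heights. Its main quantitative guarantee is a stability theorem \cite[Theorem 2.6]{PC22}, restated with a refined coefficient as Theorem E.4 of the arXiv version. It bounds the distance between two representations by two geometrically decaying terms and the distance between the transition matrices.

\medskip\noindent\textbf{[Related Works]}\quad
Filtrations built from Weisfeiler-Lehman (WL) labels are due to Rieck et al.\ \cite{RBB19}. The only argument for PWLR stability that we know is the original one. It combines geometric ergodicity \cite{Lo93} with Schweitzer's perturbation theory \cite{Sc68}, first for probability vectors, then for node labels coordinate by coordinate, and finally for sorted lists of heights.

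On the topological side, the closest result is that of Skraba, Thoppe, and Yogeshwaran \cite{STY17}, who prove $\ell_p$ stability of birth and death times on a fixed complex. We need only its $\ell_\infty$ case for graphs, which we prove directly. The ideas used for this are known. One is the monotonicity of the Betti numbers of a graph filtration, as exploited in \cite{SK22}. The other is the principle of Crandall and Tartar that a monotone map commuting with constant shifts is nonexpansive \cite{CT80}. Our mixing estimate is the classical one \cite[Theorem 5.1]{Lo93}, and we include its proof as well.

\medskip\noindent\textbf{[Motivation]}\quad
General perturbation theory is unnecessary for this random walk. Every node carries a loop of weight one, so the stationary distribution is proportional to the reciprocal of the diagonal of the transition matrix. The reduction to probability vectors is unnecessary too, since an entrywise mixing bound handles all labels at once.

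The original argument also needs repair. It compares the heights of arbitrary, unrelated pairs of nodes. Applied to two copies of one graph, that comparison would force all differences of stationary probabilities to have equal size. It also assumes that the WL step preserves the total label mass, which can fail for unnormalized labels. These problems affect the statement and not only the proof.

\medskip\noindent\textbf{[Contributions]}\quad
We obtain the following results.

$\bullet$ A \textbf{three-step proof} of stability for arbitrary connected weighted graphs, labels, and iteration numbers (Theorem \ref{thm:main}), with an \textbf{exact criterion} for the printed inequality (Corollary \ref{cor:printed}).

$\bullet$ The \textbf{refined coefficient}, both for changes of edge weights (Theorem \ref{thm:refined}) and for insertions and deletions of unweighted edges (Proposition \ref{prop:edges}).

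$\bullet$ \textbf{Counterexamples} showing why the printed statements must be corrected (Section \ref{sec:examples}).

\section{Stability of the PWLR Graph Representation}

\noindent\textbf{[Algorithm]}\quad
Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and positive edge weights. Let $A$ be its weighted adjacency matrix and $D=\diag(d_v)$ its matrix of weighted degrees. The labels $X(v)\in\mathbb{R}^l$ are the rows of a matrix $X$. For integers $k_1,k_2\ge0$, the scheme computes
\[
M:=(D+I)^{-1}(A+I),\qquad Y:=M^{k_1}X,\qquad X^{[k_1,k_2]}(v):=\sum_{u\in V}M^{k_2}(u,v)\,Y(u).
\]
For a fixed $p\in[1,\infty]$, an edge $uv$ receives the height
$h_E(uv):=\|X^{[k_1,k_2]}(u)-X^{[k_1,k_2]}(v)\|_p$.

\medskip\noindent\textbf{[Normalized WL procedure]}\quad
As $k_2$ grows, the heights remember the labels only through their \emph{mass}
\[
s:=\Bigl\|\sum_{u\in V}Y(u)\Bigr\|_p .
\]
We speak of the \emph{normalized setting} when $p=1$ and every label is a probability vector, for instance a one-hot vector. These are the choices of Algorithm 1 and Proposition 2.3 in \cite{PC22}. Each $Y(u)$ is then a probability vector, so $s=n$ for every graph and every $k_1$.

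\medskip\noindent\textbf{[Random Walks]}\quad
Put $w_v:=d_v+1$, $W:=\sum_vw_v$, and $\pi:=w/W$, and let $\nu$ be the all-ones vector. Then $M\nu=\nu$ and $w^TM=w^T$, so $\pi$ is the stationary distribution. The matrix
\[
S:=\diag(w)^{1/2}M\diag(w)^{-1/2}
\]
is symmetric and fixes the unit vector $\sqrt\pi$. Since $M$ is stochastic and irreducible with positive diagonal, its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. We set $\mu:=\max_{j\ge2}|\lambda_j|<1$, with the convention $0^0=1$.

\medskip\noindent\textbf{[Persistent Homology]}\quad
For a set $F$ of edges on $V$, define $b_0(F):=n-\beta_0(V,F)$ and $b_1(F):=\beta_1(V,F)$, where $\beta_0,\beta_1$ are the Betti numbers. Both vanish when $F$ is empty. A new edge either merges two components or closes a cycle, so it raises one of $b_0,b_1$ by $1$ and leaves the other unchanged.

Fix $i\in\{0,1\}$. Given $h:E\to\mathbb{R}$, insert the edges in increasing order of $h$, and let $\Phi(E,h)$ be the increasing list of the heights of those that raise $b_i$. Its length is $N=n-1$ for $i=0$ and $N=|E|-n+1$ for $i=1$. We ignore the empty case $N=0$. The PWLR vector $\varphi_{H_i}^{[k_1,k_2]}(G)$ is $\Phi(E,h_E)$ with a bias $\tau$ added to each entry. The bias cancels in differences, so we take $\tau=0$ and write
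\[
\varphi:=\Phi(E,h_E),\qquad \Psi:=\Phi(E,g),\quad\text{where } g(uv):=|\pi_u-\pi_v| .
\]
The entries of $\Psi$ lie in $[0,1]$.

\medskip\noindent\textbf{[Representation Stability]}\quad
Let $G'=(V,E')$ be a second connected labeled graph, with iteration numbers $k_1',k_2'$, and mark all its data by primes. As in \cite{PC22}, we assume $|E|=|E'|$ when $i=1$. Put $\epsilon:=M'-M$. The theorem of Park et al.\ asserts, for $\mu,\mu'>0$ and under a smallness condition on $\epsilon$, that
\begin{equation}\label{eq:printed}
\|\varphi-\varphi'\|_1<C_0\bigl(\mu^{k_2}+{\mu'}^{k_2'}+\|\epsilon\|_1\bigr)\qquad\text{for all }k_2,k_2'.
\end{equation}
We read their ``second largest eigenvalue'' as second largest in modulus, as Example \ref{ex:negative} requires.

Our constant involves three quantities:
\[
\Lambda:=\sum_v\bigl(\|X(v)\|_1+\|X'(v)\|_1\bigr),\qquad \Delta:=\max_v\max(w_v,w'_v),
\]
and the least weight $\alpha$ of an edge that lies in only one of the two graphs ($\alpha=\infty$ if $E=E'$). Write $\|\epsilon\|_{\max}$ for the largest modulus of an entry of $\epsilon$. It is at most $\|\epsilon\|_1$, whether that norm is defined by rows, by columns, or entrywise.

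\begin{theorem}[Stability]\label{thm:main}
Let $C:=\Delta^2\Lambda\max(2,1/\alpha)$. For all $k_1,k_2,k_1',k_2'\ge0$,
\[
\|\varphi-\varphi'\|_\infty\le C\bigl(\mu^{k_2}+{\mu'}^{k_2'}+\|\epsilon\|_{\max}\bigr)+|s-s'| .
\]
\end{theorem}

Multiplying the right side by $N^{1/q}$ bounds every $\ell_q$ distance. In the normalized setting the last term is zero. If moreover both graphs are unweighted with degrees at most $d$, then $C\le4n(d+1)^2$.

\begin{corollary}\label{cor:printed}
Suppose $\mu,\mu'>0$, and fix $k_1,k_1'$.
\begin{enumerate}
\item[(a)] If $s=s'$, then \eqref{eq:printed} holds for every $C_0>NC$.
\item[(b)] If $X=X'$ and $k_1=k_1'$, then \eqref{eq:printed} holds for every $C_0>NC+Nn^2\Delta\Lambda/(1-\mu)$.
\item[(c)] In general, \eqref{eq:printed} holds for some $C_0$, allowed to depend on both labeled graphs, if and only if $\epsilon\ne0$ or $(s-s')\Psi=0$.
\end{enumerate}
\end{corollary}

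The proofs are in Appendices \ref{app:main} and \ref{app:cor}. The refined form \cite[Theorem E.4]{PC22} asserts that $\|\epsilon Z\|_p<1$ implies
\begin{equation}\label{eq:refined}
\|\varphi-\varphi'\|_p<\bar N^{1/p}\Lambda\bigl(C_1\mu^{k_2}+2\|\pi\|_p\|Z\|_p\|\epsilon\|_p+C_2{\mu'}^{k_2'}\bigr)\qquad\text{for all }k_2,k_2',
\end{equation}
where $\bar N=n$ for $i=0$ and $\bar N=N$ for $i=1$. There $Z$ is printed as $(I-M)^{-1}$, which does not exist because $M\nu=\nu$. We use the fundamental matrix of \cite{Sc68},
\[
Z:=(I-M+\nu\pi^T)^{-1}.
\]
It exists because the matrix being inverted has eigenvalues $1,1-\lambda_2,\dots,1-\lambda_n$. Distributions multiply matrices from the left, so we take $\|B\|_p:=\max_{\|x\|_p=1}\|x^TB\|_p$. In particular, $\|B\|_1$ is the largest absolute row sum.

Inequality \eqref{eq:refined} is false in general. Appendices \ref{app:refined} and \ref{app:edges} give an unconditional replacement for every $p$, and sufficient conditions for \eqref{eq:refined} itself. In the normalized setting, these conditions cover all weighted pairs with the same edges and all unweighted pairs, however large $\epsilon$ is.

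\section{Counterexamples}\label{sec:examples}

All examples have $i=0$ and scalar nonnegative labels, and all satisfy $\|\epsilon Z\|_p<1$. We use that $\varphi\to s\Psi$ as $k_2\to\infty$, which is \eqref{eq:limit} below. Let $P$ be the unweighted path on three nodes. It has $\pi=\frac17(2,3,2)$, $\Psi=(\frac17,\frac17)$, and eigenvalues $1,\frac12,-\frac16$.

\medskip\noindent\textbf{[Main inequality]}\quad
Three examples account for the term $|s-s'|$, the parameter $\alpha$, and the definition of $\mu$.

\begin{example}[Unequal masses]
Take $G=G'=P$, $X=X'=(1,2,1)^T$, $k_1=1$, and $k_1'=2$. Then $s=\frac{13}{3}$ and $s'=\frac{77}{18}$, so $\|\varphi-\varphi'\|_1\to\frac1{63}$. Since $\epsilon=0$, the right sides of \eqref{eq:printed} and \eqref{eq:refined} tend to $0$. Both printed statements fail.
\end{example}

\begin{example}[A light edge]
Take $G=P$, let $G'$ have an extra edge of weight $\alpha$ between the two ends, and let all labels be $1$. Then $s=s'=3$, and the first entry of $\Psi'$ is $0$ by symmetry. The limiting distance is at least $\frac37$, although $\epsilon\to0$ as $\alpha\to0$. Thus \eqref{eq:refined} fails for small $\alpha$, and $C$ must depend on $\alpha$.
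\end{example}

\begin{example}[A negative eigenvalue]\label{ex:negative}
Let $G=G'$ be the three-node path with both weights $2$ and all labels $1$. Its eigenvalues are $1,\frac13,-\frac7{15}$, and both heights equal $\frac6{11}\bigl(1-(-\frac7{15})^{k_2}\bigr)$. For $k_2'=k_2+1$ the distance has order $(\frac7{15})^{k_2}$, so $\mu$ cannot be replaced by $\lambda_2=\frac13$.
\end{example}

\noindent\textbf{[Refined inequality]}\quad
Even if $E=E'$ and $s=s'$, the coefficient in \eqref{eq:refined} can be too small.

\begin{example}[Large mass]
Let $G$ and $G'$ be the same star with all weights $1$ and $a=\frac{21}{20}$, respectively, and let $p=k_1=k_1'=1$. Label the leaves by $0$, the center of $G$ by $1$, and the center of $G'$ so that $s'=s$. As $n\to\infty$, we have $s\sim n/2$ and $\Lambda=O(1)$, while the entries of $\Psi$ and $\Psi'$ tend to $\frac13$ and $\frac a{1+2a}$. Every row of $M^2$ gives the center mass at least $\frac14$, so
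$\|Z\|_1\le1+\sum_{k\ge1}2(\frac34)^{\lfloor k/2\rfloor}\le17$. Also $\|\epsilon\|_1\le\frac1{20}$. In the limit $k_2,k_2'\to\infty$, the left side of \eqref{eq:refined} has order $n^2$ and the right side is $O(n)$.
\end{example}

\begin{example}[Large $p$]
Let $G$ be the unweighted complete graph on $15$ nodes, obtain $G'$ by raising one weight to $226$, and let all labels be $1$. Then $Z=I$, $\|\epsilon\|_\infty=\frac{15}{16}$, $\Psi=0$, and $\Psi'=(0,\dots,0,\frac13)$. For $p=\infty$ the two sides of \eqref{eq:refined} tend to $5$ and $\frac{15}4$. By continuity, \eqref{eq:refined} also fails for all large finite $p$.
\end{example}

\section{Conclusion}

A PWLR vector is geometrically close to $s\Psi$, where the scalar $s$ carries the labels and the list $\Psi$ depends only on the graph. Stability follows by comparing these two factors separately. We have not classified all pairs that satisfy the refined inequality \eqref{eq:refined}, and we make no claim about the reduced representations of \cite{PC22}, which sum heights according to node degrees.

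\newpage
\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\begin{itemize}
\item Appendix \ref{app:notation} collects the notation.
\item Appendix \ref{app:main} is the entire proof of the stability theorem, and Appendix \ref{app:cor} deduces \eqref{eq:printed}.
\item Appendices \ref{app:refined} and \ref{app:edges} concern only the coefficient in \eqref{eq:refined}.
\end{itemize}

\section{Notations}\label{app:notation}

\begin{center}
\begin{tabular}{c|l}
\hline
Symbol & Description\\
\hline
$w,\ W,\ \pi$ & Weighted degrees plus one, their sum, and $w/W$\\
$\mu,\ \epsilon$ & Second largest eigenvalue modulus of $M$, and $M'-M$\\
$\varphi,\ \Psi,\ N$ & Sorted lists for the heights $h_E$ and $g$, and their length\\
$s,\ \sigma$ & Label mass after the WL step, and $\min(s,s')$\\
$\Lambda,\ \Delta$ & Total $\ell_1$ size of the labels, and largest entry of $w$ or $w'$\\
$\alpha$ & Least weight of an inserted or deleted edge\\
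\hline
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent\textbf{Counting}

\smallskip\noindent
The edges of height at most $t$ are inserted before all others. Hence, however ties are broken,
\begin{equation}\label{eq:count}
\#\{j:\Phi(E,h)_j\le t\}=b_i(\{e\in E:h(e)\le t\}).
\end{equation}
Suppose $|h-f|\le\delta$ on $E$. Then $\{h\le t\}\subseteq\{f\le t+\delta\}$. Since $b_i$ is monotone, the choice $t=\Phi(E,h)_j$ gives $\Phi(E,f)_j\le\Phi(E,h)_j+\delta$. By symmetry,
\begin{equation}\label{eq:lip}
\|\Phi(E,h)-\Phi(E,f)\|_\infty\le\max_{e\in E}|h(e)-f(e)| .
\end{equation}

\noindent\textbf{Mixing}

\smallskip\noindent
By the spectral theorem, $S^k-\sqrt\pi\sqrt\pi^{\,T}$ has spectral norm $\mu^k$, so its entries have modulus at most $\mu^k$. Conjugating back to $M$, and using $1\le w_u\le\Delta$, we get
\begin{equation}\label{eq:mix}
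|M^k(u,v)-\pi_v|\le\sqrt{w_v/w_u}\;\mu^k\le\Delta\mu^k .
\end{equation}
Since $w^TM=w^T$, we also have
\[
s\le\sum_u\|Y(u)\|_1\le\sum_uw_u\|Y(u)\|_1\le\sum_uw_u\|X(u)\|_1\le\Delta\Lambda .
\]
Thus $X^{[k_1,k_2]}(v)$ is within $\Delta^2\Lambda\mu^{k_2}$ of $\pi_v\sum_uY(u)$ in $\ell_p$, and so $|h_E-sg|\le2\Delta^2\Lambda\mu^{k_2}$. As $\Phi(E,sg)=s\Psi$, inequality \eqref{eq:lip} gives
\begin{equation}\label{eq:limit}
\|\varphi-s\Psi\|_\infty\le2\Delta^2\Lambda\mu^{k_2}.
\end{equation}
The same holds for $G'$. Put $\sigma:=\min(s,s')$. The entries of $\Psi$ and $\Psi'$ lie in $[0,1]$, so for every $q\in[1,\infty]$,
\begin{equation}\label{eq:master}
\|\varphi-\varphi'\|_q\le N^{1/q}\Bigl(2\Delta^2\Lambda\bigl(\mu^{k_2}+{\mu'}^{k_2'}\bigr)+|s-s'|\Bigr)+\sigma\|\Psi-\Psi'\|_q .
\end{equation}

\noindent\textbf{Reading the diagonal}

\smallskip\noindent
Because $M(v,v)=1/w_v$, we have $w_v-w_v'=w_vw_v'\,\epsilon(v,v)$. Summing over $v$ gives $\|w-w'\|_1\le W\Delta\|\epsilon\|_{\max}$. Also $W(\pi-\pi')=(w-w')+(W'-W)\pi'$. If $E=E'$, then \eqref{eq:lip} yields
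\[
\|\Psi-\Psi'\|_\infty\le\|\pi-\pi'\|_1\le\frac{2\|w-w'\|_1}{W}\le2\Delta\|\epsilon\|_{\max}.
\]
If $E\ne E'$, an edge $uv$ lying in only one graph has $|\epsilon(u,v)|\ge\alpha/\Delta$, so
\[
\|\Psi-\Psi'\|_\infty\le1\le(\Delta/\alpha)\|\epsilon\|_{\max}.
\]
In either case, \eqref{eq:master} with $q=\infty$ and $\sigma\le\Delta\Lambda$ proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:printed}}\label{app:cor}

Part (a) is immediate from Theorem \ref{thm:main}. For (b), telescoping and $\epsilon\nu=0$ give
\[
{M'}^k-M^k=\sum_{j=0}^{k-1}{M'}^{k-1-j}\,\epsilon\,(M^j-\nu\pi^T).
\]
Since $M'$ is stochastic, \eqref{eq:mix} bounds the modulus of each entry by $n\Delta\|\epsilon\|_{\max}/(1-\mu)$. Hence
$|s-s'|\le\sum_u\|Y(u)-Y'(u)\|_1\le n^2\Delta\Lambda\|\epsilon\|_{\max}/(1-\mu)$,
and the theorem applies.

For (c), if $\epsilon\ne0$, then any $C_0>NC+N\Delta\Lambda/\|\epsilon\|_{\max}$ works, because $|s-s'|\le\Delta\Lambda$. If $\epsilon=0$, then $E=E'$ and $w=w'$, so $\Psi=\Psi'$. By \eqref{eq:limit}, $\|\varphi-\varphi'\|_1$ then differs from $\|(s-s')\Psi\|_1$ by at most $NC(\mu^{k_2}+{\mu'}^{k_2'})$. This gives \eqref{eq:printed} when $(s-s')\Psi=0$. Otherwise it contradicts \eqref{eq:printed} as $k_2,k_2'\to\infty$. \qed

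\subsection{The refined coefficient}\label{app:refined}

Below, ``\eqref{eq:refined} holds'' means that it holds with $\le$ for $C_1=C_2=2\Delta^2$. It then holds strictly for any larger constants, provided $\Lambda\mu>0$.

\begin{theorem}[Changes of weights]\label{thm:refined}
If $E=E'$, then $\|\Psi-\Psi'\|_p\le2N^{1/p}\|\pi'\|_p\|\epsilon Z\|_p$. If in addition $s=s'\le\Lambda/2$, and either $p=1$ or $\|\epsilon Z\|_p\le\frac12$, then \eqref{eq:refined} holds.
\end{theorem}

\begin{proof}
We have $(\pi'-\pi)^T(I-M+\nu\pi^T)={\pi'}^T-{\pi'}^TM={\pi'}^T\epsilon$, which is Schweitzer's identity \cite{Sc68}. Therefore
\begin{equation}\label{eq:schweitzer}
\|\pi'-\pi\|_p\le\|\pi'\|_p\|\epsilon Z\|_p .
\end{equation}
Since $|g-g'|\le2\|\pi-\pi'\|_p$, the first claim follows from \eqref{eq:lip}. Next, $\|\pi'\|_p\le2\|\pi\|_p$. This is trivial for $p=1$, and it follows from \eqref{eq:schweitzer} when $\|\epsilon Z\|_p\le\frac12$. Hence
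\begin{equation}\label{eq:goal}
\|\Psi-\Psi'\|_p\le4\bar N^{1/p}\|\pi\|_p\|Z\|_p\|\epsilon\|_p .
\end{equation}
Substituting this and $s=s'\le\Lambda/2$ into \eqref{eq:master} gives \eqref{eq:refined}.
\end{proof}

\subsection{Insertions and deletions of edges}\label{app:edges}

Put $r:=\max(|E\setminus E'|,|E'\setminus E|)$ and $H:=\min(\|\pi\|_\infty,\|\pi'\|_\infty)$, and read $r^{1/p}$ as $0$ when $r=0$. Part (a) below, substituted into \eqref{eq:master}, is the unconditional replacement for \eqref{eq:refined}. The proof uses two standard devices: the distribution-function formula for transport on the line, and testing a random walk against a cut as in conductance bounds.

\begin{proposition}[Changes of edges]\label{prop:edges}
\leavevmode
\begin{enumerate}
\item[(a)] For every $p$, we have $\|\Psi-\Psi'\|_p\le2N^{1/p}\|\pi'\|_p\|\epsilon Z\|_p+r^{1/p}H$.
\item[(b)] If both graphs are unweighted, $p=1$, and $s=s'\le\Lambda/2$, then \eqref{eq:refined} holds.
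\end{enumerate}
\end{proposition}

\begin{proof}
(a) The functions $g,g'$ are defined on all pairs of nodes. Choose $f\in\{g,g'\}$ with values in $[0,H]$, and set $a:=\Phi(E,f)$ and $a':=\Phi(E',f)$. One edge changes $b_i$ by at most $1$, so by \eqref{eq:count} and monotonicity the counting functions of $a$ and $a'$ differ by at most $r$. Both lists are increasing, and hence
\[
\|a-a'\|_1=\int_0^H\bigl|\#\{j:a_j\le t\}-\#\{j:a_j'\le t\}\bigr|\,dt\le rH .
\]
As $\|a-a'\|_\infty\le H$, it follows that $\|a-a'\|_p\le r^{1/p}H$. It remains to exchange $g$ and $g'$ on one of the two edge sets. By \eqref{eq:lip} and \eqref{eq:schweitzer}, this costs at most $2N^{1/p}\|\pi'\|_p\|\epsilon Z\|_p$.

\smallskip
(b) Put $\theta:=\|Z\|_1\|\epsilon\|_1$. As before, it suffices to prove \eqref{eq:goal}, which now reads $\|\Psi-\Psi'\|_1\le4\bar N\theta$. This is clear if $\theta\ge\frac14$, so assume $\theta<\frac14$. By (a), it is enough to show $rH\le2\bar N\theta$.

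Let $r_u$ count the edges of $E\setminus E'$ at $u$. Each contributes an entry $-1/w_u$ to row $u$ of $\epsilon$. That row sums to zero, so
\begin{equation}\label{eq:local}
r_u\le\tfrac12w_u\|\epsilon\|_1 .
\end{equation}

\noindent\textbf{Components ($i=0$).}
Summing \eqref{eq:local} gives $|E\setminus E'|\le\frac14W\|\epsilon\|_1$. Also $H\le n/W$, since $w_u\le n$. The same bounds hold with the graphs exchanged, so $rH\le\frac n4\|\epsilon\|_1$. This is at most $\frac n4\theta$, because $\pi^TZ=\pi^T$ forces $\|Z\|_1\ge1$.

\smallskip\noindent\textbf{Cycles ($i=1$).}
Here $r=|E\setminus E'|$, and we may assume $r\ge1$. For $B\subseteq V$, let $\partial B$ be the set of edges of $G$ leaving $B$. Write $w(B)$ and $\pi(B)$ for the sums over $B$, and put $x_v:=w_v(\mathbf 1_B(v)-\pi(B))$. Then $x^T\nu=0$, so $x^TZ^{-1}=\mathbf 1_B^T(D-A)$. This vector has $\ell_1$ norm $2|\partial B|$, whereas $\|x\|_1=2w(B)(1-\pi(B))$. Thus
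\begin{equation}\label{eq:cut}
w(B)\bigl(1-\pi(B)\bigr)\le\|Z\|_1|\partial B| .
\end{equation}
Let $U$ be the set of endpoints of edges in $E\setminus E'$, so that $|U|\le2r$. Grow a spanning forest of $G$ from $U$, with one tree for each $u\in U$, and let $B_u$ be the node set of that tree. Only $N-1+|U|$ edges lie outside the forest, so $\sum_u|\partial B_u|\le2(N+2r)$.

For $uv\in E\setminus E'$, the sets $B_u$ and $B_v$ are disjoint, so $(1-\pi(B_u))+(1-\pi(B_v))\ge1$. Summing over these edges and applying \eqref{eq:local}, $w_u\le w(B_u)$, and \eqref{eq:cut}, we obtain
\[
r\le\sum_{u\in U}r_u\bigl(1-\pi(B_u)\bigr)\le\frac\theta2\sum_{u\in U}|\partial B_u|\le\theta(N+2r).
\]
Since $\theta<\frac14$ and $H\le1$, we conclude that $rH\le r\le2N\theta$.
\end{proof}

\end{document}
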